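# Smooth convergence on nondegenerate arcs and location of junction times for interior penalty methods in optimal control

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Malisani, Chaplais and Petit suggested that interior penalties should compute the co-states of a constrained optimal control problem and locate their singularities automatically. We prove results of this kind for smooth nonlinear systems, with no assumption on the number or arrangement of the junction times.

First, weakly convergent penalized extremals converge with all derivatives on strictly complementary, nondegenerate arcs. These are the arcs with a strongly convex Hamiltonian and independent constraints of any orders and, for a scalar control entering affinely, bang arcs, first-order boundary arcs, and singular arcs of any intrinsic order satisfying the strict generalized Legendre–Clebsch condition. Second, when all arcs are of these kinds, the junction times are exactly the points where the logarithmic derivative of a slack blows up. Third, for logarithmic penalties, an explicit threshold recovers the junction set in the Hausdorff distance without strict complementarity. This last result concerns minimizers of free-endpoint, control-affine problems with a running cost strongly convex in the control, quadratic growth, and uniformly independent constraints. Two examples show how the conclusions can fail outside these hypotheses.

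KEY WORDS: optimal control; state constraints; singular arcs; interior methods; junction times; co-states

## 1. INTRODUCTION

This paper studies what an interior point method (IPM) reveals about the structure of a constrained optimal control problem (COCP). An optimal trajectory is made of arcs on which different constraints are active. The control and the co-state may be singular at the junctions between them. Shooting methods need the sequence of arcs as an input [1], although it is seldom known. It can be infinite even for very simple data [2, 3].

An IPM replaces the COCP by smooth unconstrained problems with a small penalty weight $\epsilon$. Malisani, Chaplais and Petit [4] constructed penalties whose minimizers are interior, and proved convergence of the cost and, under convexity, of the control. In their computations the co-states also appeared to converge, developing singularities at the ends of singular arcs. They closed their article with the problem of justifying this observation, so as to obtain an automatic method for computing the co-states and locating their singularities.

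Convergence has since been understood in weak norms. For control constraints, it is studied in [5], with error estimates in [6] and expansions for linear-quadratic problems in [7]. State constraints for partial differential equations are treated in [8]. The closest results are those of Malisani [9, 10]. For logarithmic penalties, he proves that along a subsequence the co-states converge in $L^1$ and the state constraint multipliers converge weakly as measures. The controls converge weakly in the affine setting of [9], and in $L^1$ in that of [10].

These modes of convergence allow spurious spikes and oscillations anywhere in the time interval, so they do not tell the user which features of a computed solution are real. Section 7.3 shows that spurious oscillations can persist even for global minimizers. Numerical procedures for detecting the structure exist, for example [11], but we know of no theorem showing that an IPM identifies it. In finite dimensions, the analogous questions are answered by indicators of active constraints [12] and by the analysis of degenerate barrier paths [13].

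Our main tool is a local regularity theorem that is uniform in $\epsilon$. On an arc, the penalized system is singularly perturbed, with several fast time scales. Normal hyperbolicity [14] describes solutions whose rescaled fast variables are already bounded, and weak convergence does not provide such a bound. We obtain it from a nonlinear energy inequality. The argument adapts the local energy method for free boundary problems [15]. It also uses the classical iteration for slow manifolds [16], normal forms [17], and the integrated multipliers of Maurer and of Bonnans and Hermant (see [18]).

Section 2 sets the notation and describes the results. Section 3 puts the penalized system in normal form. Sections 4, 5 and 6 each lead to one main result. Section 7 gives a practical guide, discusses Goddard's problem and presents two counterexamples. Section 8 concludes, and two appendices contain auxiliary proofs.

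## 2. NOTATIONS, PROBLEM STATEMENT, AND CONTRIBUTION

We consider the COCP

$$\min\Big[J(u)=\int_0^T\ell(x,u)\,dt\Big],\qquad \dot x=f(x,u),\qquad s_i\ge0\quad(i=1,\dots,r), \tag{1}$$

with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $C^\infty$ data. Time may be one of the states. Each *slack* $s_i$ is either a function of $x$ or a concave function of $u$. The control slacks define a compact set $\mathcal C$, and they are all positive at some point of $\mathcal C$. Boundary conditions play no role before Section 6.

We write $H=\ell+p\cdot f$, $z=(x,p)$ and $D=d/dt$. The symbol $\|\cdot\|$ denotes an $L^2$ norm, and $c,C$ denote positive constants independent of $\epsilon$.

### 2.1. Penalized extremals

The penalized running cost is $\ell+\epsilon\sum_i\gamma_i(s_i)$. The following assumption holds throughout.

**Assumption 1 (Penalties).** Each $\gamma_i$ is smooth on $(0,\infty)$, and $\Lambda_i=-\gamma_i'$ satisfies $\Lambda_i>0>\Lambda_i'$. There are constants $\alpha,C_j>0$ such that, near $s=0$,

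$$-s\Lambda_i'(s)\ge\alpha\Lambda_i(s),\qquad |s^j\Lambda_i^{(j)}(s)|\le C_j\Lambda_i(s)\quad(j\ge1).$$

This allows $-\log s$. It also allows, near $s=0$, the profiles $s^{-n_g}$ and $-(1-s)\log s$ used in [4]. Different constraints may have different penalties. Our slacks are smooth everywhere, which the gauge function of [4] is not at the origin.

**Definition 1 (Penalized extremal).** This is a smooth solution on $[0,T]$, with positive slacks, of

$$\dot x=f,\qquad -\dot p=H_x-\sum_i\lambda_i\nabla_xs_i,\qquad H_u=\sum_i\lambda_i\nabla_us_i,\qquad \lambda_i=\epsilon\Lambda_i(s_i). \tag{2}$$

**Definition 2 (Convergent sequence).** A sequence of penalized extremals with $\epsilon\to0$ *converges* to $(x^*,u^*,p^*,\mu)$ if:

- $x^\epsilon\to x^*$ uniformly and $p^\epsilon\to p^*$ almost everywhere;
- $u^\epsilon\to u^*$ and $s_i^\epsilon\to s_i^*:=s_i(x^*,u^*)$ weakly in $L^2$;
- $\lambda_i^\epsilon\,dt\to\mu_i$ weakly as measures on $[0,T]$.

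The theorems of [9, 10] supply such sequences under their hypotheses. We often omit the superscript $\epsilon$.

### 2.2. Arcs and junction times

**Definition 3 (Junction set).** An open interval in $(0,T)$ is an *arc* if each constraint is, on that interval, of one of three kinds:

- *inactive*: $s_i^*\ge c$ a.e. and $\mu_i=0$;
- *strongly active*: $s_i^*=0$ a.e., $\mu_i$ has no atom, and $\mu_i\ge c\,dt$;
- *weakly active*: $s_i^*=0$ a.e. and $\mu_i=0$.

The arc is *strictly complementary* if no constraint is weakly active. The *junction set* $\Sigma$ consists of the times in $(0,T)$ that belong to no arc.

Call a time $t_0$ *steady* if, near $t_0$, each constraint is either inactive or has $s_i^*=0$ and $\mu_i$ without atoms. Let $\mathcal A$ be the set of constraints of the second kind. Every time of an arc is steady.

Near a steady time, $p^\epsilon$ converges uniformly. Indeed, Gronwall's lemma bounds $p^\epsilon$. By (2), the upper limit of its oscillation on a compact interval $I$ is at most $C(|I|+\sum_i\mu_i(I))$, which is uniformly small on short intervals. We take $p^*$ continuous there.

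For a state constraint, put $s_i^{(0)}=s_i$ and $s_i^{(j+1)}=\nabla s_i^{(j)}\cdot f$, as long as $s_i^{(j)}$ does not depend on $u$. The *order* $q_i$ is the index at which $u$ first appears. Control constraints have order $q_i=0$.

We call the problem *scalar affine* if $m=1$, the functions $f$ and $\ell$ are affine in $u$, and the control slacks are $s_\pm=1\mp u$. Then $H=H_0(z)+u\sigma(z)$. Let $X_\varphi=(\varphi_p,-\varphi_x)$ be the Hamiltonian vector field of $\varphi$, and put $\sigma_0=\sigma$, $\sigma_{j+1}=X_{H_0}\sigma_j$.

**Definition 4 (Nondegenerate time).** A steady time $t_0$ is *nondegenerate* if it has one of the following types. The last three concern scalar affine problems.

- **(R) Regular.** $H_{uu}(x^*(t_0),\cdot,p^*(t_0))$ is positive definite on $\mathcal C$. The active constraints have orders $q_i$ near $x^*(t_0)$. The vectors $\nabla_us_i^{(q_i)}$, $i\in\mathcal A$, are linearly independent at $x^*(t_0)$ and the control that minimizes $H$ over $\mathcal C$.
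- **(S) Singular.** $\mathcal A$ is empty. For some $k\ge1$, we have $X_\sigma\sigma_j\equiv0$ near $z^*(t_0)$ for $j\le2k-2$, and $(-1)^kX_\sigma\sigma_{2k-1}>0$ at $z^*(t_0)$.
- **(B) Boundary.** $\mathcal A$ consists of one state constraint $s$, and $X_\sigma s\ne0$ at $z^*(t_0)$.
- **(Bang).** $\mathcal A$ consists of one control constraint.

Type (S) is the strict generalized Legendre–Clebsch condition for intrinsic order $k$ [19]. Type (B) is a first-order boundary arc.

### 2.3. Summary of the contribution

From a single penalized solution, compute

$$\mathcal I_\epsilon(t)=\max_i\Big|\frac{d}{dt}\log s_i^\epsilon(t)\Big|,\qquad \Sigma_\epsilon=\{t:\ \mathcal I_\epsilon(t)\ge\log(1/\epsilon)\}. \tag{3}$$

Theorem 1 gives $C^\infty$ convergence, and a bound on $\mathcal I_\epsilon$, near every nondegenerate time of a strictly complementary arc. Theorem 2 shows that $\mathcal I_\epsilon$ blows up near every junction time. Theorem 3 removes strict complementarity and proves that $\Sigma_\epsilon$ converges to $\Sigma$, for logarithmic penalties under Assumptions 2 and 3.

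## 3. REPRESENTATION OF THE PENALIZED SYSTEM ON AN ARC

### 3.1. The penalty laws

The last two equations of (2) give two decreasing relations of the form $y=\psi_\epsilon(w)$:

- the *slack law*, with $y=s_i$, $w=\lambda_i$ and $\psi_\epsilon(w)=\Lambda_i^{-1}(w/\epsilon)$;
- in the scalar affine case, the *switching law*, with $y=\sigma$, $w=u$ and $\psi_\epsilon(u)=\epsilon\big(\Lambda_-(1+u)-\Lambda_+(1-u)\big)$.

**Proposition 1 (Stiffness).** There is $\kappa\in(0,1]$ with the following properties. Let $\mathcal K$ be a compact interval in $(0,\infty)$ for a slack law, or in $(-1,1)$ for the switching law, and let $\epsilon$ be small.

(a) On $\mathcal K$, the function $\psi_\epsilon$ and each of its derivatives are $O(\epsilon^\kappa)$, and $-\psi_\epsilon'\ge c\epsilon^{1/\kappa}$. For a slack law, $\psi_\epsilon\ge c\epsilon^{1/\kappa}$ and each derivative of $\log\psi_\epsilon$ is bounded.

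(b) Let $(y,w)$ and $(\bar y,\bar w)$ obey the law, with $\bar w\in\mathcal K$. Then $\delta y=y-\bar y$ and $\delta w=w-\bar w$ have opposite signs, and

$$|\delta w|\ge\frac{c\,|\delta y|}{|\delta y|+\epsilon^\kappa}. \tag{4}$$

(c) For the switching law, (4) holds with $\kappa=1$. Moreover, $\epsilon|\delta u|+|\delta(\sigma u)|\le C|\delta\sigma|$.

*Proof.* Near $-\infty$, the function $\tau\mapsto\log\Lambda_i(e^\tau)$ has slope in $[-C_1,-\alpha]$ and bounded higher derivatives. Its inverse therefore has slope in $[-1/\alpha,-1/C_1]$ and bounded higher derivatives. This proves (a) for a slack law, with $\kappa=\min(1,\alpha,1/C_1)$. The switching law is $\epsilon$ times a fixed function with negative derivative, so (a) is immediate for it.

Let $\mathcal K'$ be a slightly larger compact interval. If $w\in\mathcal K'$, then $|\delta y|\le C\epsilon^\kappa|\delta w|$. Otherwise $|\delta w|\ge c$. This gives (4).

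For the switching law, the same alternative gives (4) with $\kappa=1$. Together with monotonicity and $|\delta u|\le2$, it gives $|\delta\sigma|\ge c\epsilon|\delta u|$. Finally, $\delta(\sigma u)=u\,\delta\sigma+\bar\sigma\,\delta u$ and $\bar\sigma=O(\epsilon)$. □

Inequality (4) needs no bound on $w$. This is what allows us to start from weak convergence.

### 3.2. Normal forms

**Proposition 2 (Normal forms).** Near a steady time of type (R), (S) or (B), there are variables $(Y,Z)$ such that $Y\to0$ and $Z\to Z^*$ uniformly, and

$$\dot Z=G(Y,Z).$$

The remaining equations are as follows. All coefficients are smooth in $(Y,Z,\epsilon)$ near $(0,Z^*(t_0),0)$, and their dependence on $\epsilon$ is not displayed.

**(R)** Here $y_i=s_i$ and $w_i=\lambda_i$ for $i\in\mathcal A$. The components of $Y$ are $y_{ij}=D^jy_i$, $0\le j\le q_i$, and

$$w_i=\sum_{j=0}^{q_i}(-D)^jA_{ij}(Y,Z). \tag{5}$$

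With $v_i=y_{iq_i}$, the matrix $(\partial A_{iq_i}/\partial v_j)$ is positive definite. The pair $(x,u)$ is a smooth function of $(Y,Z,\epsilon)$.

**(S)** Here $y=y_0=\sigma$, $w=u$, $Y=(y_0,\dots,y_{2k-1})$, and

$$\dot y_j=y_{j+1}+\epsilon r_j(Y,Z)\quad(j\le2k-2),\qquad \dot y_{2k-1}=a(Y,Z)+b(Y,Z)u, \tag{6}$$

with $(-1)^kb>0$.

**(B)** Here $y=(\sigma,s)$, $w=(u,\lambda)$, $Y=(\sigma,s,\sigma u)$, and

$$\dot s=a_1(y,Z)+b(y,Z)u,\qquad \dot\sigma=a_2(y,Z)+b(y,Z)\lambda,\qquad b\ne0. \tag{7}$$

*Proof. Type (R).* Near $t_0$, the control $u^\epsilon(t)$ minimizes the penalized Hamiltonian, which is convex in $u$. The control penalty is bounded below and is finite on a dense subset of $\mathcal C$. Hence, if $t_\epsilon\to t$, every cluster point of $u^\epsilon(t_\epsilon)$ minimizes $H(x^*(t),\cdot,p^*(t))$ over $\mathcal C$. This minimizer is unique and continuous in $t$. It follows that $u^\epsilon\to u^*$ uniformly near $t_0$.

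The gradients of $s_i^{(j)}$, for $i\in\mathcal A$ and $j<q_i$, are independent. This is the usual relative degree lemma [17, Section 5.1], applied to the system linearized in $u$ at $u^*(t_0)$. Complete these functions by $\zeta$ to a system of state coordinates. Complete the functions $v_i=s_i^{(q_i)}$ by $\omega$ to a system of control coordinates. Equations (2) are invariant under these changes, because the penalized Hamiltonian is stationary in $u$.

Write $\dot\zeta=F(Y,\zeta,\omega)$. Let $\pi$ and $p_{ij}$ be the co-states of $\zeta$ and $y_{ij}$, and put

$$K=\ell+\pi\cdot F+\epsilon\sum_{i\notin\mathcal A}\gamma_i(s_i).$$

The penalized Hamiltonian is $K+\sum p_{ij}y_{i,j+1}+\epsilon\sum_{i\in\mathcal A}\gamma_i(y_i)$. Thus $K_\omega=0$, and successive elimination of the $p_{ij}$ gives

$$p_{i,j-1}=-\sum_{l=j}^{q_i}(-D)^{l-j}K_{y_{il}},\qquad \lambda_i=\sum_{l=0}^{q_i}(-D)^lK_{y_{il}}. \tag{8}$$

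At the limit point, let $\beta_i\ge0$ be the Kuhn–Tucker multipliers for the minimization of $H$ over $\mathcal C$. The function $H-\sum\beta_is_i(u)$ is stationary in $u$, with positive definite Hessian. In the coordinates $(v,\omega)$, it differs from $K|_{\epsilon=0}$ by an affine function. So the Hessian of $K$ in $(v,\omega)$ is positive definite.

Solve $K_\omega=0$ for $\omega$, and set $Z=(\zeta,\pi)$ and $A_{ij}=K_{y_{ij}}$. The matrix in the statement is a Schur complement of that Hessian. Finally, $Y$ converges uniformly and $y\to0$, so $Y\to0$.

*Type (S).* The system $\dot z=X_{H_0}+uX_\sigma$ with output $\sigma$ has relative degree $2k$. By [17, Section 4.1], the functions $y_j=\sigma_j$, $j<2k$, can be completed to coordinates by functions $Z$ with $X_\sigma Z=0$. The inactive state penalties add $\epsilon$ times a smooth vector field, which gives (6). Since $\sigma=\lambda_--\lambda_+$ tends weakly to zero, the chain in (6) shows that the uniform limit of $Y$ is zero.

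*Type (B).* Up to $\epsilon$ times a smooth vector field, $\dot z=X_{H_0}+uX_\sigma-\lambda X_s$. Put $b=X_\sigma s=-X_s\sigma$. This gives (7).

The field $X_\sigma$ is nonzero and tangent to $\{\sigma=0\}$, and $X_s$ is transverse to this hypersurface. Choose $2n-2$ independent first integrals $Z$ of $X_\sigma$ on it, and extend them to be constant along $X_s$. Then $(\sigma,s,Z)$ are coordinates, $X_sZ=0$, and $X_\sigma Z$ is divisible by $\sigma$. Hence $\dot Z$ is a smooth function of $(\sigma,s,\sigma u,Z)$. As before, $\sigma\to0$ and $s\to0$. □

In each case, eliminating the derivatives of $Z$ gives a smooth formula

$$w=W(Z,Y,DY,D^2Y,\dots)$$

with finitely many arguments. The limit $Z^*$ is smooth, since $\dot Z^*=G(0,Z^*)$. Passing to the limit in (5)–(7) shows that $w$ converges weakly to the smooth function $w^*=W(Z^*,0,\dots,0)|_{\epsilon=0}$. Its components are the densities $\lambda_i^*$ of the active multipliers and, in types (S) and (B), the control $u^*$.

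### 3.3. Slow solutions

Let $t_0$ have type (R), (S) or (B) and lie on a strictly complementary arc. Then $\lambda_i^*(t_0)>0$ for $i\in\mathcal A$, and $|u^*(t_0)|<1$ in types (S) and (B). Fix a product $\mathcal K$ of intervals as in Proposition 1, with $w^*(t_0)$ in its interior. Put $I_\rho=[t_0-\rho,t_0+\rho]$.

**Proposition 3 (Slow solutions).** There is $\rho_0>0$ such that, for every $N\ge1$ and all sufficiently small $\epsilon$, there are functions $(\bar Y,\bar Z,\bar w)$ on $I_{\rho_0}$ with these properties.

(a) $\bar Z(t_0)=Z(t_0)$ and $\bar w\in\mathcal K$. Each derivative of $\bar w$ is bounded as $\epsilon\to0$. The function $\bar Y$ and each of its derivatives are $O(\epsilon^\kappa)$.

(b) The penalty laws hold exactly. So do $\bar y_{ij}=D^j\bar y_i$ in type (R), and $\bar Y=(\bar\sigma,\bar s,\bar\sigma\bar u)$ in type (B).

(c) The other equations of Proposition 2 hold with residuals bounded by $\epsilon^{2N}$.

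*Proof.* In every type, $Y$ consists of chains $\dot y_{ij}=y_{i,j+1}+\epsilon r_{ij}$ with first elements $y_{i0}=\Psi_i(w)$. In type (B), there are three chains of one element each. The functions $\Psi_i$ and their derivatives are $O(\epsilon^\kappa)$ on $\mathcal K$.

Choose a closed ball around $Z^*(t_0)$ that $W(\cdot,0,\dots,0)|_{\epsilon=0}$ maps into the interior of $\mathcal K$. Let $\mathcal O^l$ be the families of functions of $Z$ on this ball that are $O(\epsilon^{l\kappa})$ in every $C^j$ norm. For $Y\in\mathcal O^1$, define

$$D_Y=G(Y(Z),Z)\cdot\partial_Z,\qquad w[Y]=W(Z,Y,D_YY,\dots),$$

$$(\mathcal TY)_{i0}=\Psi_i(w[Y]),\qquad(\mathcal TY)_{i,j+1}=D_Y(\mathcal TY)_{ij}-\epsilon r_{ij}(Y,Z).$$

Then $w[Y]\in\mathcal K$ for small $\epsilon$, and $\mathcal TY\in\mathcal O^1$.

If $Y,\hat Y\in\mathcal O^1$ and $Y-\hat Y\in\mathcal O^l$, then $\mathcal TY-\mathcal T\hat Y\in\mathcal O^{l+1}$. For the first element of a chain, the gain comes from $\Psi_i$. It passes along the chain because $(D_Y-D_{\hat Y})\mathcal T\hat Y\in\mathcal O^{l+1}$ and $\kappa\le1$.

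Thus $Y^l=\mathcal T^l(0)$ satisfies $\mathcal TY^l-Y^l\in\mathcal O^{l+1}$. Solve $D\bar Z=G(Y^l(\bar Z),\bar Z)$ with $\bar Z(t_0)=Z(t_0)$. For small $\epsilon$, the solution stays in the ball for a time independent of $l$. Take $\bar Y=(\mathcal TY^l)(\bar Z)$ and $\bar w=w[Y^l](\bar Z)$, with $l\kappa>2N$. □

## 4. SMOOTH CONVERGENCE ON STRICTLY COMPLEMENTARY ARCS

### 4.1. An energy inequality

We keep the setting of Section 3.3. The prefix $\delta$ denotes the penalized extremal minus the slow solution. Let $v=(y_{iq_i})$ in type (R), $v=y_k$ in type (S), and $v=0$ in type (B). Define

$$Q=-\delta y\cdot\delta w=\sum_i|\delta y_i\,\delta w_i|,\qquad E(\rho)=\epsilon^N+\int_{I_\rho}\big(|\delta v|^2+Q\big)\,dt.$$

Since $\delta Y\to0$ uniformly and $w$ is bounded in $L^1$, we have $E(\rho_0)\to0$.

**Proposition 4 (Decay of the energy).** If $\rho_0$ is small enough, there is $\theta\in(0,1)$ such that, for every $N$, all sufficiently small $\epsilon$, and all $\rho\in[\rho_0/2,\rho_0]$,

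$$E\big(\rho-(E(\rho)+\epsilon)^\theta\big)\le\tfrac12E(\rho)+\epsilon^N. \tag{9}$$

*Proof.* Norms are taken on $I_\rho$. Write $E=E(\rho)$ and $M=\epsilon^\kappa+\sup_{I_\rho}|\delta y|$, so that $M\to0$. By (4) and Gronwall's lemma,

$$\|\delta y\|^2\le CME,\qquad \|\delta Z\|\le C\rho_0\|\delta Y\|+C\epsilon^{2N}. \tag{10}$$

Also $\delta Z\to0$ uniformly. The residuals will be negligible, since $\epsilon^{2N}\le\epsilon E$.

The function $E$ is nondecreasing. It therefore suffices to prove $E(\rho-h)\le E/2+\epsilon^N$ for some $h$ bounded by a constant times a fixed positive power of $E+\epsilon$.

In types (R) and (S),

$$M\le C(E^{1/3}+\epsilon^\kappa). \tag{11}$$

To see this, consider first a state slack or $\sigma$. Then $\delta y_i$ is uniformly Lipschitz, so $\sup|\delta y_i|^3\le C\|\delta y_i\|^2$. For a control slack, $w_i=A_{i0}(Y,Z)$ converges uniformly to $\lambda_i^*>0$, so $y_i=O(\epsilon^\kappa)$.

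In these two types we use a cutoff $0\le\chi\le1$, supported in $I_\rho$ and equal to one on $I_{\rho-h}$, with $|D^j\chi|\le C_jh^{-j}$.

*Type (R).* Let $q=\max(1,\max_iq_i)$, and let $Y'$ collect the $y_{ij}$ with $j<q_i$. The interpolation inequality of Appendix A, with $l=M^{1/(2q)}$, gives

$$\|\delta Y'\|\le CM^{1/(2q)}\sqrt E.$$

In particular, $\|\delta A\|\le C\sqrt E$. Test the difference of equations (5) with $\chi\,\delta y_i$:

$$-\int\chi Q=\sum_{i,j}\int\delta A_{ij}\,D^j(\chi\,\delta y_i)+O(\epsilon E).$$

Apart from $\chi\,\delta v_i$, which occurs for $j=q_i$, every term of $D^j(\chi\,\delta y_i)$ is $O(h^{-q}|\delta Y'|)$. Positive definiteness gives

$$\sum_i\delta A_{iq_i}\,\delta v_i\ge c|\delta v|^2-C|\delta v|\big(|\delta Y'|+|\delta Z|\big).$$

Hence

$$\int\chi\big(|\delta v|^2+Q\big)\le C\big(h^{-q}M^{1/(2q)}+\rho_0+\epsilon\big)E.$$

The constant does not depend on $N$ or $\rho_0$. Take $\rho_0$ small and $h=M^{1/(4q^2)}$. With (11), this proves (9).

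*Type (S).* Put $R=|\delta Y|+|\delta Z|$. By (6),

$$D\delta y_j=\delta y_{j+1}+e_j\quad(j\le2k-2),\qquad D\delta y_{2k-1}=b\,\delta u+O(R+\epsilon^{2N}),$$

where $|e|\le C(\epsilon R+\epsilon^{2N})$. Proposition 1(c) gives $\epsilon\|\delta u\|^2\le CE$.

Apply Appendix A to the whole chain, with $l=\epsilon^{1/(4k)}$. Using (10), we get

$$\|R\|\le Cl\big(\sqrt{E/\epsilon}+\|R\|\big)+Cl\epsilon^{-1/2}\big(\sqrt E+\epsilon\|R\|\big).$$

The terms in $\|R\|$ on the right can be absorbed. Then apply Appendix A to the first half of the chain, with $l=M^{1/(2k)}$. For $Y'=(y_0,\dots,y_{k-1})$, these two steps give

$$\epsilon\|R\|^2\le C\epsilon^{1/(2k)}E,\qquad\|\delta Y'\|\le CM^{1/(2k)}\sqrt E. \tag{12}$$

Set $\phi_j=\sum_{i\le j}\binom ji(D^i\chi)\,\delta y_{j-i}$. For $j<k$ we have $D\phi_j=\phi_{j+1}+O(h^{-k}|e|)$. Integrating by parts $k$ times,

$$(-1)^k\int\chi\,\delta\sigma\,D\delta y_{2k-1}=\int\phi_k\,\delta y_k+O\big(h^{-k}\|e\|\,\|\delta Y\|\big).$$

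By (12) and $\epsilon\le M$, the right side is $\int\chi|\delta v|^2+O(h^{-k}M^{1/(2k)}E)$. Since $(-1)^kb>0$, the left side is

$$-\int\chi|b|Q+O\Big(\int|\delta\sigma|R+\epsilon E\Big).$$

Inequality (4) with $\kappa=1$ implies $|\delta\sigma|\le C(Q+\sqrt{\epsilon Q})$. Therefore

$$\int|\delta\sigma|R\le C\big(\sup R+\epsilon^{1/(4k)}\big)E=o(E).$$

With $h=M^{1/(4k^2)}$, we obtain $\int\chi(|\delta v|^2+Q)=o(E)$, and (9) follows from (11).

*Type (B).* Proposition 1(c) gives $|\delta Y|\le C|\delta y|$. By (7),

$$D(\delta\sigma\,\delta s)=-bQ+O\big(|\delta y|(|\delta y|+|\delta Z|+\epsilon^{2N})\big). \tag{13}$$

By (10), the error has $L^1$ norm $o(E)$.

Take $h=(E+\epsilon^\kappa)^{1/4}$. There is $\rho'\in[\rho-h,\rho]$ such that $Q\le E/h$ at both ends of $I_{\rho'}$. At these two points, (4) gives

$$|\delta\sigma\,\delta s|\le|\delta y|^2\le C(\epsilon^\kappa Q+Q^2)\le C\big(\epsilon^\kappa/h+E/h^2\big)E=o(E).$$

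Integrate (13) over $I_{\rho'}$. Since $b$ has a fixed sign and is bounded away from zero, $\int_{I_{\rho'}}Q=o(E)$. □

### 4.2. First main result

**Theorem 1 (Smooth convergence).** Under Assumption 1, consider a convergent sequence of penalized extremals. Let $t_0$ be a nondegenerate time of a strictly complementary arc. On a neighborhood of $t_0$, the limit is smooth, the functions $x^\epsilon,u^\epsilon,p^\epsilon,\lambda^\epsilon$ converge to it in every $C^j$ norm, and $\mathcal I_\epsilon$ is bounded independently of $\epsilon$.

*Proof.* Consider first types (R), (S) and (B).

*Step 1: the energy is smaller than any power of $\epsilon$.* Define $\rho_{l+1}=\rho_l-(E(\rho_l)+\epsilon)^\theta$. As long as the radii exceed $\rho_0/2$, (9) gives

$$E(\rho_l)\le2^{-l}E(\rho_0)+2\epsilon^N.$$

In $L=\lceil N\log_2(1/\epsilon)\rceil$ steps, the radius decreases by at most $CE(\rho_0)^\theta+L(3\epsilon)^\theta$, which tends to zero. Hence, for small $\epsilon$,

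$$E(\rho_0/2)\le3\epsilon^N. \tag{14}$$

From now on we work on $I_{\rho_0/2}$.

*Step 2: $w$ stays in a compact set.* Let $\mathcal K'$ be a box slightly larger than $\mathcal K$, and take $N>3/\kappa$. For each uniformly Lipschitz component of $y$, (10) and (14) give $|\delta y_i|\le C\epsilon^{N/3}$. Since $|\psi_\epsilon'|\ge c\epsilon^{1/\kappa}$ on $\mathcal K'$, the corresponding $w_i$ stays in its factor of $\mathcal K'$.

This covers the state slacks, and $\sigma$ in type (S). In type (B), it first bounds $\lambda$. Then (7) makes $\sigma$ uniformly Lipschitz, and the argument applies to $\sigma$ too. Control slacks in type (R) were treated after (11). Thus $w\in\mathcal K'$.

*Step 3: derivatives.* All slacks are now at least $c\epsilon^{1/\kappa}$. The Hessian in $u$ of the penalized Hamiltonian is at least $c\epsilon$. Repeated differentiation of (2) therefore gives

$$\|w\|_{H^j}=O(\epsilon^{-n_j}),$$

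with exponents $n_j$ independent of $N$. On the other hand, $Q\ge c\epsilon^{1/\kappa}|\delta w|^2$, so $\|\delta w\|^2=O(\epsilon^{N-1/\kappa})$.

Given $j$, take $N$ large in the interpolation inequality

$$\|\delta w\|_{H^j}^2\le C\|\delta w\|\,\|\delta w\|_{H^{2j}}.$$

By Proposition 3(a), $w$ is bounded in $H^j$. Since $j$ is arbitrary, $w$ and $y=\psi_\epsilon(w)$ are bounded in every $C^j$.

In type (R), the same follows for $Y$, then for $Z$, and then for $(x,u)$. In types (S) and (B), $u$ is a component of $w$. Equations (2) now bound all derivatives of $x$, $\lambda$ and $p$. Ascoli's theorem gives the convergence. For an active constraint, $\log s_i=\log\psi_\epsilon(\lambda_i)$ has bounded derivative by Proposition 1(a). The other slacks are bounded below. So $\mathcal I_\epsilon$ is bounded.

*Bang type.* Suppose, for instance, that $u^*=1$. Then $-\sigma\ge c$ near $t_0$, and

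$$s_+=\psi_\epsilon\big(-\sigma+\epsilon\Lambda_-(2-s_+)\big)$$

for the slack law of $s_+$. By Proposition 1(a) and the implicit function theorem, $s_+$ and $\log s_+$ are functions of $\sigma$ with uniformly bounded derivatives. Thus $z$ solves an ordinary differential equation that is smooth uniformly in $\epsilon$, and the conclusions follow. □

## 5. LOCATION OF THE JUNCTION TIMES

### 5.1. A ratio estimate

If $\mathcal I_\epsilon\le L$ on $I_\rho$, then for every $i$,

$$\max_{I_\rho}s_i^\epsilon\le e^{2\rho L}\min_{I_\rho}s_i^\epsilon. \tag{15}$$

The multipliers satisfy the same inequality with $CL$ in place of $L$, because $s\Lambda_i'(s)/\Lambda_i(s)$ is bounded for bounded $s$. For the logarithmic penalty, $C=1$.

### 5.2. Second main result

**Theorem 2 (Junction times as blow-up points).** Under Assumption 1, every convergent sequence of penalized extremals has the following properties.

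(a) If $t_0\in\Sigma$, the supremum of $\mathcal I_\epsilon$ over any neighborhood of $t_0$ tends to infinity.

(b) If $t_0\in(0,T)$ belongs to the supports of both $s_i^*$ and $\mu_i$ for some $i$, then $\operatorname{dist}(t_0,\Sigma_\epsilon)\to0$.

Suppose also that all arcs are strictly complementary and consist of nondegenerate times.

(c) $\Sigma$ is exactly the set of times in $(0,T)$ near which $\mathcal I_\epsilon$ is unbounded. The sets $\Sigma_\epsilon$ eventually avoid each compact subset of $(0,T)\setminus\Sigma$.

(d) If $\Sigma$ has measure zero, then $u^\epsilon\to u^*$ in $L^a$ for every $a\in[1,\infty)$.

*Proof.* (a) Suppose $\mathcal I_\epsilon$ is bounded on some $I_\rho$ along a subsequence. The ratio estimates and the bounded masses show that $\lambda_i^\epsilon$ is bounded there. We may assume that $s_i^\epsilon(t_0)$ and $\lambda_i^\epsilon(t_0)$ converge.

If the first limit is positive, the constraint is inactive in the interior of $I_\rho$. Otherwise $s_i^*=0$ there. In that case, if the second limit is positive, $\mu_i$ has a density between two positive constants. If it is zero, $\mu_i=0$. So $t_0$ lies on an arc.

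(b) Otherwise, $\mathcal I_\epsilon<\log(1/\epsilon)$ on some $I_\rho$ along a subsequence, and we may take $2\rho<\kappa$. By weak convergence, $s_i^\epsilon\ge c$ at one point of $I_\rho$ and $\lambda_i^\epsilon\ge c$ at another. At the second point, $s_i^\epsilon\le C\epsilon^\kappa$. Then (15) gives $c\le C\epsilon^{\kappa-2\rho}$, which is impossible.

(c) Combine (a) with Theorem 1.

(d) Theorem 1 gives convergence almost everywhere, and the controls are bounded. □

Part (b) covers bang-bang switches, ends of strongly active arcs, touch points carrying an atom, and accumulation points of such times. Part (d) gives strong convergence in the presence of singular arcs.

## 6. REMOVAL OF STRICT COMPLEMENTARITY BY THE LOGARITHMIC PENALTY

We now take $\gamma_i(s)=-\log s$ for all $i$, so that $s_i\lambda_i=\epsilon$. As in [4], the initial state $x_0$ is fixed and the final state is free.

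**Assumption 2 (Data and quadratic growth).** The function $f$ is affine in $u$, and $|f|\le C(1+|x|)$ on $\mathbb R^n\times\mathcal C$. On that set, $\ell_{uu}$ is positive definite. The state slacks are positive at $x_0$. There is a feasible control $u^*$ such that

$$J(u)\ge J(u^*)+c\|u-u^*\|^2\quad\text{for all feasible }u.$$

The last inequality follows from Assumption 6 of [4], but it does not require a convex problem.

**Assumption 3 (Uniform independence).** The constraints have orders $q_i$ near the optimal trajectory. For some $c_0>0$ and almost every $t$, the vectors $\nabla_us_i^{(q_i)}(x^*(t),u^*(t))$ with $s_i^*(t)\le c_0$ have Gram matrix at least $c_0\,\mathrm{Id}$.

These assumptions allow very irregular junction sets. For example, take $\mathcal C=[0,1]$ and $\ell=(u-\varphi(t))^2$, where $0\le\varphi\le1/2$ is smooth and vanishes exactly on a Cantor set in $(0,T)$. Then $\Sigma$ is that Cantor set.

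### 6.1. Estimates in weak norms

For a state constraint, define the integrated multiplier errors

$$\eta_{i1}(t)=(\lambda_i^\epsilon\,dt-\mu_i)\big((t,T]\big),\qquad\eta_{i,j+1}(t)=\int_t^T\eta_{ij},\qquad\eta_i=\eta_{iq_i}.$$

For a control constraint, let $\eta_i=\lambda_i^\epsilon-d\mu_i/dt$. Taking $p^*$ right-continuous with $p^*(T)=0$, put

$$\xi=p^\epsilon-p^*+\sum_i\sum_{j=1}^{q_i}\eta_{ij}\nabla s_i^{(j-1)}(x^*). \tag{16}$$

**Proposition 5 (Weak error estimate).** Under Assumptions 2 and 3, the penalized problems have global minimizers. For small $\epsilon$, these are penalized extremals. Any choice of them converges in the sense of Definition 2, the multipliers of the control constraints have bounded densities, and

$$\|u^\epsilon-u^*\|+\|x^\epsilon-x^*\|_\infty+\|\xi\|_\infty+\sum_i\|\eta_i\|\le C\sqrt\epsilon. \tag{17}$$

The limit satisfies the first three equations of (2), with $\mu_i$ in place of $\lambda_i\,dt$, and $s_i^*\mu_i=0$.

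The proof is in Appendix B.

### 6.2. Estimates on an arbitrary arc

Under Assumptions 2 and 3, every steady time has type (R). Indeed, $u^*$ minimizes the strongly convex Hamiltonian, so it is continuous wherever $p^*$ is, and Assumption 3 passes to such times by continuity.

**Proposition 6 (Interior estimate).** On compact subsets of any arc, the errors in $x,u,p,\lambda$ are $O(\sqrt\epsilon)$ in every $C^j$ norm. Let $\kappa_i$ be $0$, $1/2$ or $1$ according as constraint $i$ is inactive, weakly active or strongly active. Then $\log(s_i^\epsilon/\epsilon^{\kappa_i})$ is bounded in every $C^j$ norm on these sets.

*Proof.* We use the normal form (5) near a time of the arc. All bounds below are local and uniform in $\epsilon$. Put

$$\tilde Y=Y/\sqrt\epsilon,\qquad\tilde Z=(Z-Z^*)/\sqrt\epsilon,\qquad\vartheta_i=\log(y_i/\epsilon^{\kappa_i})\quad(i\in\mathcal A).$$

*Step 1: starting bounds.* By (17), $\tilde Y$ is bounded in $L^2$, and the $\zeta$ component of $\tilde Z$ is bounded.

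For an inactive state constraint, $D^{q_i}\eta_i=O(\epsilon)$. Interpolation with (17) then gives $\eta_{ij}=O(\sqrt\epsilon)$ uniformly, for all $j$. Now $\pi=(\partial x/\partial\zeta)^Tp$, and the matrix $(\partial x/\partial\zeta)^T$ annihilates the gradients $\nabla s_i^{(j-1)}$ of the active constraints. So (16) shows that $\pi-\pi^*=O(\sqrt\epsilon)$. Thus $\tilde Z$ is bounded.

*Step 2: an identity.* Subtracting the limit equations and dividing by $\sqrt\epsilon$ gives

$$\frac{\lambda_i-\lambda_i^*}{\sqrt\epsilon}=\sum_j(-D)^j\tilde A_{ij}(t,\tilde Y,\tilde Z),\qquad D\tilde Z=\tilde G(t,\tilde Y,\tilde Z). \tag{18}$$

Here $\tilde A=\big[A(\sqrt\epsilon\tilde Y,Z^*+\sqrt\epsilon\tilde Z)-A(0,Z^*)|_{\epsilon=0}\big]/\sqrt\epsilon$, and $\tilde G$ is defined likewise. These functions and their partial derivatives in $t$ are $O(1+|\tilde Y|)$. Their first derivatives in $(\tilde Y,\tilde Z)$ are bounded, and all their derivatives are bounded on bounded sets.

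Take a cutoff $\chi$ with $|D^j(\chi^2)|\le C\chi$ for $j\le\max_iq_i$. A high power of any cutoff will do. Differentiate (18) $a$ times and test with $\chi^2D^a\tilde y_i$. Since $y_i\lambda_i=\epsilon$, we obtain the same identity for both kinds of active constraints:

$$\int\chi^2D^a(e^{-\vartheta_i}-\lambda_i^*)\,D^a(e^{\vartheta_i})=\sum_j\int(D^a\tilde A_{ij})\,D^j(\chi^2D^a\tilde y_i). \tag{19}$$

We first show that $e^{\pm\vartheta_i}$ are bounded in $L^1$. For a strongly active constraint, $e^{-\vartheta_i}=\lambda_i$ has bounded mass, and (19) with $a=0$ bounds $\int\chi^2\lambda_i^*e^{\vartheta_i}$. For a weakly active constraint, $e^{\vartheta_i}=\tilde y_i$, and testing (18) with $\chi^2$ bounds $\int\chi^2e^{-\vartheta_i}$.

For $a\ge1$, write $D^a\tilde A=(\partial_vA)D^a\tilde v+R_a$. Apart from the top term $\chi^2D^a\tilde v_i$, all terms of $D^j(\chi^2D^a\tilde y_i)$ are $O(\chi|D^{a-1}\tilde Y|)$. By positive definiteness, the right side of (19), summed over $i$, is at least

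$$c\|\chi D^a\tilde v\|^2-C\|\chi R_a\|^2-C\|D^{a-1}\tilde Y\|^2_{L^2(\operatorname{supp}\chi)}. \tag{20}$$

*Step 3: the first derivative.* For $a=1$, we have $R_1=O(1+|\tilde Y|)$. The left side of (19) equals

$$-\int\chi^2\dot\vartheta_i^2+\int D(\chi^2\dot\lambda_i^*)\,e^{\vartheta_i}\le-\|\chi\dot\vartheta_i\|^2+C.$$

With (20) and the $L^1$ bounds on $e^{\pm\vartheta_i}$, this bounds $U=(\tilde Y,\vartheta)$ in $H^1$, and hence in $L^\infty$.

*Step 4: higher derivatives.* Suppose $a\ge2$ and $U$ is bounded in $H^{a-1}$. The left side of (19) is at most $-\frac12\|\chi D^a\vartheta_i\|^2+C\|\chi R_a'\|^2$, where $R_a'$ collects the lower-order terms of the chain rule.

Eliminate the derivatives of $\tilde Z$ by (18). Then $R_a$ and $R_a'$ are sums, with bounded coefficients, of products of derivatives of $U$. Each factor has order less than $a$, and the total order is at most $a$. Therefore

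$$\|\chi D^aU\|^2\le C\big(1+\|\chi R_a\|^2+\|\chi R_a'\|^2\big).$$

For $a\ge3$, at most one factor of a product has order $a-1$, and the others are bounded. So the right side is bounded.

For $a=2$, the remainders are $O(1+|\dot U|^2)$, and

$$\int\chi^2|\dot U|^4\le C\sup(\chi^2|\dot U|^2)\le C(1+\|\chi\ddot U\|).$$

This term can be absorbed. By induction, $U$ is bounded in every $H^a$.

The estimates for $Z$ and $\lambda$ follow from (18), those for $(x,u)$ from Proposition 2, and those for $p$ from (8). The inactive slacks converge smoothly to positive limits, and their multipliers are $O(\epsilon)$. □

### 6.3. Third main result

**Theorem 3 (Recovery of the arc structure).** Under Assumptions 2 and 3, let $u^\epsilon$ be any global minimizers of the logarithmically penalized problems.

(a) On compact subsets of $(0,T)\setminus\Sigma$, the states, controls, co-states and multiplier densities converge at rate $O(\sqrt\epsilon)$ in every $C^j$ norm.

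(b) On these sets, $\log s_i^\epsilon/\log\epsilon$ converges uniformly. Its limit is $0$ where constraint $i$ is inactive, $1/2$ where it is weakly active, and $1$ where it is strongly active.

(c) The sets $\Sigma_\epsilon\cup\{0,T\}$ converge to $\Sigma\cup\{0,T\}$ in the Hausdorff distance.

*Proof.* Proposition 6 gives (a) and (b). It also shows that $\Sigma_\epsilon$ eventually avoids each compact subset of $(0,T)\setminus\Sigma$. By compactness, it remains to show that $\operatorname{dist}(t_0,\Sigma_\epsilon)\to0$ for every $t_0\in\Sigma$.

Suppose instead that $\mathcal I_\epsilon<\log(1/\epsilon)$ on $I_\rho$ along a sequence. Let $q=\max_iq_i$, $\theta=1/(2q+4)$ and $h=\epsilon^\theta$. Shrink $\rho$ so that $4\rho<\theta$. By (15), each slack and each multiplier varies by a factor at most $\epsilon^{-2\rho}$ on $I_\rho$. In particular, $\lambda_i^\epsilon\le C\epsilon^{-2\rho}$ there.

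Let $\phi$ be a bump function supported in an interval of radius $2h$ and equal to one on the concentric interval of radius $h$. By (17),

$$\Big|\int\phi\,(\lambda_i^\epsilon\,dt-d\mu_i)\Big|=\Big|\int\eta_i\,D^{q_i}\phi\Big|\le C\sqrt\epsilon\,h^{-q}=Ch^2. \tag{21}$$

So $\mu_i([t-h,t+h])\le Ch\epsilon^{-2\rho}\to0$ for every interior point $t$ of $I_\rho$. There are therefore no atoms, and $p^*$ is continuous.

By strong convexity, $u^*$ is a Lipschitz function of $(x^*,p^*)$. Thus every $s_i^*$ is continuous near $t_0$, with oscillation $O(h\epsilon^{-2\rho})$ on $I_h$. If $s_i^*(t_0)>0$, the constraint is inactive near $t_0$. If $s_i^*(t_0)=0$, the mean of $s_i^\epsilon$ over $I_h$ is at most

$$Ch\epsilon^{-2\rho}+C\sqrt{\epsilon/h}\le Ch\epsilon^{-2\rho}.$$

Then $s_i^\epsilon\le C\epsilon^{\theta-4\rho}$ throughout $I_\rho$, so $s_i^*=0$ there.

Hence $t_0$ is steady, and by Section 3.2 the active multipliers have smooth densities near $t_0$. If $\lambda_i^*(t_0)>0$, the constraint is strongly active near $t_0$. If $\lambda_i^*(t_0)=0$, then (21) shows that the mean of $\lambda_i^\epsilon$ over $I_h$ is $O(h)$. Thus $\lambda_i^\epsilon\le C\epsilon^{\theta-2\rho}$ on $I_\rho$, and the constraint is weakly active.

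So $t_0$ lies on an arc, which contradicts $t_0\in\Sigma$. □

The rate in (a) is exact on any arc with a weakly active constraint, since its slack is comparable to $\sqrt\epsilon$.

## 7. PRACTICAL GUIDE AND ILLUSTRATIONS

### 7.1. How-to guide

Under Assumptions 2 and 3, Theorem 3 justifies the following procedure as $\epsilon\to0$.

| Step | Action |
|---|---|
| 1 | Minimize the cost with a logarithmic penalty on every constraint. |
| 2 | Compute $\mathcal I_\epsilon$ from (3), and mark the times where it is at least $\log(1/\epsilon)$. |
| 3 | Away from these times, round $\log s_i^\epsilon/\log\epsilon$ to $0$, $1/2$ or $1$ to classify each constraint. |
| 4 | On the arcs so found, use $u^\epsilon$, $p^\epsilon$ and $\epsilon/s_i^\epsilon$ as the control, co-state and multiplier densities. |

The saturation variable of [4] already carries this information. If $u=\tanh\nu$, the two control slacks contribute $(1+|u|)\,|\dot\nu|$ to $\mathcal I_\epsilon$.

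### 7.2. Goddard's problem

The benchmark of [4] has altitude $h$, speed $v$, mass $m$ and drag $d(h,v)$, with

$$\dot h=v,\qquad\dot v=\frac{u-d}{m}-\frac1{h^2},\qquad\dot m=-\frac uc,\qquad\ell=-v.$$

It is scalar affine after time and thrust are rescaled, which does not affect the signs below. We have

$$\sigma=\frac{p_v}m-\frac{p_m}c,\qquad\dot\sigma=\frac{1-p_h}{m}+\frac{p_v(d_v+d/c)}{m^2}$$

away from the state constraint. On a singular arc,

$$\frac{\partial\ddot\sigma}{\partial u}=\frac{p_v}{m^3}\Big(d_{vv}+\frac{2d_v}c+\frac d{c^2}\Big).$$

The drag and the dynamic pressure are positive multiples of $v^2$. For $v>0$, a singular arc therefore has type (S) with $k=1$ whenever $p_v<0$. An arc on the pressure bound with interior thrust has type (B).

Theorems 1 and 2 do not involve boundary conditions. They apply to any convergent sequence of penalized extremals of this problem, with penalties satisfying Assumption 1, whose limit has strictly complementary arcs of these types and bang arcs.

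### 7.3. False chattering on a second-order boundary arc

The restriction to first order in type (B) cannot be dropped. Minimize

$$\int_0^1y\,(1+u/2)\,dt,\qquad\ddot y=u,\quad|u|\le1,\quad y\ge0,$$

with both endpoints free. The unique minimizer is $y=0$. Use the state penalty $y^{-n_g}$ of [4], with $n_g>1$, and the control penalty $-\log(1-u^2)$.

Penalized minimizers exist by the direct method. They have $y>0$, because $y$ is Lipschitz and the penalty is finite. They are penalized extremals with $p(0)=p(1)=0$.

Put $\varrho=\epsilon^{1/(n_g+1)}$, and let $\eta_0$ minimize $\eta+\eta^{-n_g}$, with minimum $M_0$. For fixed small $l$, the trajectory

$$y=\varrho\Big(\eta_0+\frac{l^2}2\cos\frac t{l\sqrt\varrho}\Big)$$

has penalized cost $\varrho\big(M_0-l^2/16+O(l^4)+o(1)\big)$. On the other hand, pointwise minimization in $y$ gives

$$y(1+u/2)+\epsilon y^{-n_g}\ge\varrho M_0(1+u/2)^{n_g/(n_g+1)}.$$

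Therefore

$$\limsup_{\epsilon\to0}\int_0^1(1+u^\epsilon/2)^{n_g/(n_g+1)}\,dt<1.$$

No subsequence of the minimizing controls converges to $u^*=0$ in $L^1$.

The weak limit nevertheless has no junction. Since $\int y^\epsilon\to0$ and $|\ddot y^\epsilon|\le1$, we have $y^\epsilon\to0$ in $C^1$ and $u^\epsilon\to0$ weakly. The equations $\dot p_1=\lambda-1-u/2$ and $\dot p_2=-p_1$ bound $\int\lambda$ and give a convergent subsequence. The switching function $y/2+p_2$ must tend to zero, since otherwise $u^\epsilon\to\pm1$ on an interval. Thus $p^*=0$ and $\mu=dt$ on $(0,1)$, and the control multipliers vanish. The whole interval is one strictly complementary arc.

### 7.4. A false junction caused by mixed penalties

Theorem 3 does not extend to all penalties satisfying Assumption 1. Take $T=1$, $x(t)=t-1/2$, $\mathcal C=[0,1]^2$ and

$$\ell=\tfrac12u_1^2+\tfrac12(u_2-xu_1)^2.$$

Assumptions 2 and 3 hold with $u^*=0$. Both lower bounds are weakly active, and $\Sigma$ is empty.

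Penalize $u_1\ge0$ by $u_1^{-n_g}$ and the other bounds logarithmically. The minimization is pointwise in time. Put $\varrho=\epsilon^{1/(n_g+2)}$ and $U=u^\epsilon/\varrho$. Then $U$ converges to the minimizer of

$$\tfrac12U_1^2+\tfrac12(U_2-xU_1)^2+U_1^{-n_g}\quad\text{over }U_1>0,\ U_2\ge0.$$

This minimizer has $U_2=\max(x,0)\,U_1$. For $x>0$, the control $u_2^\epsilon$ is therefore comparable to $\varrho$. For $x<0$, the stationarity equation $U_2-xU_1=\varrho^{n_g}/U_2+o(1)$ shows that it is comparable to $\varrho^{n_g+1}$. By (15), $\operatorname{dist}(1/2,\Sigma_\epsilon)\to0$, although $1/2$ is not a junction time.

## 8. CONCLUSION

On nondegenerate, strictly complementary arcs, weak convergence of penalized extremals implies convergence with all derivatives. When all arcs are of this kind, the logarithmic derivatives of the slacks blow up exactly at the junction times. Under Assumptions 2 and 3, the logarithmic penalty recovers the whole arc structure with an explicit threshold, including weakly active arcs and infinite junction sets. For these classes, this answers the closing question of [4].

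Singular arcs with several inputs and arcs with dependent active constraints are not covered. We have also not estimated the speed at which $\Sigma_\epsilon$ approaches $\Sigma$. The example of Section 7.3 shows that higher-order boundary arcs of affine problems need an additional condition.

## APPENDIX A: AN INTERPOLATION INEQUALITY

Let $I$ be an interval and $0<l\le\min(1,|I|)$. If $\dot g_j=g_{j+1}+e_j$ on $I$ for $0\le j<a$, then

$$\sum_{j<a}\|g_j\|\le C_a\Big(l\|g_a\|+l^{1-a}\big(\|g_0\|+\|e\|\big)\Big).$$

*Proof.* On an interval of length one, let $P$ be the polynomial of degree less than $a$ with $D^jP=g_j$ at the left end. Successive integration gives $|g_j-D^jP|\le C(\|g_a\|+\|e\|)$. Equivalence of norms on polynomials then gives $\|g_j\|\le C(\|g_0\|+\|g_a\|+\|e\|)$.

By scaling, on an interval of length $l$,

$$l^j\|g_j\|\le C\Big(\|g_0\|+l^a\|g_a\|+\sum_il^{i+1}\|e_i\|\Big).$$

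Cover $I$ by such subintervals with bounded overlap, and sum the squares. □

## APPENDIX B: PROOF OF PROPOSITION 5

Write $A=f_x(x^*,u^*)$ and $B=f_u(x^*)$. Let $\mathcal U$ be the set of measurable controls with values in $\mathcal C$.

### B.1. A linear estimate

Suppose $\delta p(T)=0$ and

$$-d\,\delta p=A^T\delta p\,dt-\sum_{\rm state}\nabla s_i(x^*)\,d\,\delta\mu_i+d\varsigma,\qquad B^T\delta p-\sum_{\rm control}\nabla s_i(u^*)\,\delta\lambda_i=e. \tag{22}$$

Here $\delta\mu_i$ and $\varsigma$ are signed measures. Put

$$\mathcal R=|\varsigma|([0,T])+\|e\|+\sum_{\rm state}|\delta\mu_i|(\{s_i^*>c_0/2\})+\sum_{\rm control}\|\delta\lambda_i\|_{L^2(\{s_i^*>c_0/2\})}.$$

Define $\eta_{ij},\eta_i,\xi$ from $\delta\mu,\delta\lambda,\delta p$ as in Section 6.1. We claim that

$$\|\xi\|_\infty+\sum_i\|\eta_i\|\le C\mathcal R. \tag{23}$$

Along the trajectory, $(D+A^T)\nabla s_i^{(j-1)}=\nabla_xs_i^{(j)}$ and $B^T\nabla s_i^{(j-1)}=\nabla_us_i^{(j)}$. Hence (22) becomes

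$$-d\xi=\Big(A^T\xi-\sum_i\eta_i\nabla_xs_i^{(q_i)}\Big)dt+d\varsigma,\qquad B^T\xi-\sum_i\eta_i\nabla_us_i^{(q_i)}=e,\qquad\xi(T)=0. \tag{24}$$

Divide $[0,T]$ into equal intervals, so short that each state slack varies by less than $c_0/2$ on two consecutive ones. We prove (23) on these intervals from right to left.

Suppose a state slack exceeds $c_0$ somewhere on the current interval. It then exceeds $c_0/2$ on this interval and on its right neighbor. There, $\eta_i$ differs by $O(\mathcal R)$ from a polynomial of degree less than $q_i$. On the last interval, the polynomial can be taken to be zero. On any other, it is $O(\mathcal R)$ by the estimate already proved on the right neighbor. So $\eta_i=O(\mathcal R)$.

Where a control slack exceeds $c_0$, its $\eta_i$ is controlled by the definition of $\mathcal R$. For all remaining indices, Assumption 3 and (24) bound $|\eta_i(t)|$ by $C|\xi(t)|$ plus a function of $L^2$ norm $O(\mathcal R)$. Gronwall's lemma completes the induction.

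### B.2. A strictly feasible control

There is $u_1\in\mathcal U$ for which the state slacks, linearized at $u^*$, are positive on $[0,T]$. Suppose not. Separation from the open positive cone of continuous functions gives nonnegative measures $\mu_i$, not all zero, such that

$$\sum_{\rm state}\int\big(s_i^*+\nabla s_i(x^*)\cdot x_v\big)\,d\mu_i\le0\quad\text{for all }v\in\mathcal U.$$

Here $\dot x_v=Ax_v+B(v-u^*)$ and $x_v(0)=0$.

Taking $v=u^*$ shows that $\mu_i$ is carried by $\{s_i^*=0\}$. The solution $p$ of the first equation of (22), with these measures and $\varsigma=0$, satisfies $p\cdot B(v-u^*)\ge0$ for all $v\in\mathcal C$, almost everywhere. So $B^Tp$ is a combination of the gradients of the active control slacks, and (22) holds with $\mathcal R=0$. By (23), the measures vanish on $(0,T]$. They vanish at $0$ because the state slacks are positive there. This is a contradiction.

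After a small perturbation, the control slacks of $u_1$ are also bounded below by a positive constant.

Let $\Phi$ be $J$, or the value of a state slack at a given time. Its second derivative along a direction $v$ in $\mathcal U$ is $O(\|v\|^2)$, uniformly in that time. Taylor's formula at the barycenter gives, for convex weights $\theta_j$ and any $v\in L^2$,

$$\Big|\Phi\Big(\sum\theta_ju_j\Big)-\sum\theta_j\Phi(u_j)\Big|\le C_0\sum\theta_j\|u_j-v\|^2. \tag{25}$$

Set $\hat u=u^*+\tau_0(u_1-u^*)$ with $\tau_0>0$ small. Its state slacks are at least $c\tau_0$. They are therefore at least $2c_1+C_0\|\hat u-u^*\|^2$ for some $c_1>0$.

In particular, $\hat u$ has finite penalized cost. The dynamics are affine in $u$ and the penalized running cost is convex in $u$, so the direct method gives a minimizer $u^\epsilon$.

### B.3. The error in the control

Put $\Delta=J(u^\epsilon)-J(u^*)\ge c\|u^\epsilon-u^*\|^2$. For a small constant $a>0$, consider

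$$\tilde u=(1-a-b)u^*+au^\epsilon+b\hat u,\qquad b=C_0a\|u^\epsilon-u^*\|^2/c_1.$$

By concavity, and by (25) with $v=u^*$, every slack of $\tilde u$ is at least $a$ times the corresponding slack of $u^\epsilon$. Also $J(\tilde u)-J(u^*)\le Ca\Delta$.

Fix $a$ so that $Ca\le1/2$. Minimality of $u^\epsilon$ gives $\Delta/2\le\epsilon rT\log(1/a)$. Hence

$$\|u^\epsilon-u^*\|+\|x^\epsilon-x^*\|_\infty=O(\sqrt\epsilon).$$

### B.4. Interiority and the multipliers

Consider the control $(1-\tau)u^\epsilon+\tau\hat u$. Its control slacks are at least $(1-\tau)s_i^\epsilon$. For small $\epsilon$, (25) with $v=u^\epsilon$ shows that its state slacks are at least $(1-\tau)s_i^\epsilon+c_1\tau$. Compare penalized costs, divide by $\tau$, and let $\tau\to0$. Fatou's lemma gives

$$\sum_{\rm state}\int_0^T\frac\epsilon{s_i^\epsilon}\,dt\le C.$$

A nonnegative Lipschitz function with integrable reciprocal cannot vanish, so the state slacks are positive. This is the interiority mechanism of [4, 9].

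The state penalty is thus differentiable at $u^\epsilon$. The first-order condition says that $u^\epsilon(t)$ minimizes the penalized Hamiltonian, with $p^\epsilon(T)=0$. This minimizer is interior and is a smooth function of $(x,p)$, so we have a penalized extremal.

The co-states are bounded in variation. Let $v_0\in\mathcal C$ have positive control slacks. By concavity,

$$H_u\cdot(v_0-u^\epsilon)\ge\sum_{\rm control}\big(\lambda_i^\epsilon s_i(v_0)-\epsilon\big),$$

so the control multipliers are bounded in $L^\infty$. By Helly's theorem and weak compactness, some sequence converges in the sense of Definition 2. Its limit satisfies the stated optimality conditions.

Now subtract these conditions from (2), for any small $\epsilon$. We obtain (22) with $|\varsigma|([0,T])+\|e\|=O(\sqrt\epsilon)$. On $\{s_i^*>c_0/2\}$, the limit multiplier vanishes. There, $\lambda_i^\epsilon=O(\epsilon)$ for a state constraint. For a control constraint, $\lambda_i^\epsilon=O(\epsilon+|u^\epsilon-u^*|)$, because either $s_i^\epsilon\ge c_0/4$ or $|u^\epsilon-u^*|\ge c$.

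Thus $\mathcal R=O(\sqrt\epsilon)$, and (23) proves (17). Together with the bounded masses, (17) gives weak convergence of the whole family of multipliers. The adjoint equation then gives convergence of the co-states almost everywhere. □
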